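# Generalized Cross-Validation with $d$ Observations Left Out

Claude

*Autonomous unpublished manuscript*

Generalized cross-validation (GCV) chooses a ridge parameter by making leave-one-out cross-validation invariant under rotations of the observations. We ask what the same requirement gives when $d$ of the $n$ observations are left out. Weighting each omitted set by a determinant gives an exactly invariant criterion $V_d$, which costs $O(nd)$ operations given the singular value decomposition. The criterion $V_1$ is GCV, and $V_n$ is the maximum likelihood criterion. We then determine which $d$ are good. Assume normal errors, an eigenvalue condition of the kind usual for GCV, and a best mean square error that is small compared with $\sigma^2$ and large compared with $\sigma^2/n$. The global minimizer of $V_d$ asymptotically attains the best expected error in all such problems if and only if $d/\log n\to\infty$ and $d/n\to0$. Both classical methods lie outside this range.

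## 1. Introduction

We work with the linear model
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\tag{1.1}$$
where $X$ is a fixed nonzero $n\times p$ matrix, $p$ is arbitrary and $\sigma^2$ is unknown. The ridge fit is $A(\lambda)y$, with $A(\lambda)=X(X^TX+n\lambda I)^{-1}X^T$. Put
$$H=I-A,\qquad \mu_1=\tfrac1n\operatorname{Tr}A,\qquad \mu_2=\tfrac1n\operatorname{Tr}A^2,\qquad T(\lambda)=\tfrac1n\|X\beta-A(\lambda)y\|^2 .$$

Golub, Heath and Wahba [7] discuss three ways of choosing $\lambda$ without an estimate of $\sigma^2$. One is Allen's PRESS, or leave-one-out cross-validation. The other two minimize
$$V(\lambda)=\frac{n^{-1}\|Hy\|^2}{(n^{-1}\operatorname{Tr}H)^2}\qquad\text{and}\qquad M(\lambda)=\frac{n^{-1}y^THy}{(\det H)^{1/n}} .\tag{1.2}$$
They obtain the GCV function $V$ by seeking a form of PRESS that is unchanged by rotations $(X,y)\mapsto(QX,Qy)$. The function $M$ comes from the likelihood under a normal prior on $\beta$, and it enters as a competitor.

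What does rotation invariance give when $d$ observations are left out, and how large should $d$ be?

Write $XX^T=U\operatorname{diag}(\ell_i)U^T$ with $U$ orthogonal and $\ell_1\ge\dots\ge\ell_n\ge0$, and let
$$z=U^Ty,\qquad \theta=U^TX\beta,\qquad s_i=\frac{n\lambda}{\ell_i+n\lambda},\qquad a_i=1-s_i .$$
Let $e_k$ be the $k$th elementary symmetric polynomial, and let $s_{-i}$ be $s$ without its $i$th entry. Our answer to the first question is
$$V_d(\lambda)=\frac{d^{-1}\binom nd^{-1}\sum_{i}s_i^2z_i^2\,e_{d-1}(s_{-i})}{\big[\binom nd^{-1}e_d(s)\big]^{1+1/d}},\qquad 1\le d\le n.\tag{1.3}$$
One reads off $V_1=V$ and $V_n=M$. Thus maximum likelihood is generalized cross-validation with everything left out.

Quantities at $\lambda=0$ and $\lambda=\infty$ are defined as limits, and $V_d(0)$ may be infinite. Let $\hat\lambda_d$ be any measurable global minimizer of $V_d$ on $[0,\infty]$. For the second question define
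$$R^*=\frac n{\sigma^2}\min_\lambda ET(\lambda),\qquad \omega(t)=\sup\{\mu_1^2/\mu_2:\ 0<\lambda<\infty,\ \mu_2(\lambda)\le t\}.$$
Call a sequence of problems (1.1), indexed by $n$, *regular* if
$$R^*\to\infty,\qquad R^*/n\to0,\qquad \omega(t_n)\to0\ \text{ whenever } t_n\to0 .\tag{1.4}$$
The last condition is a uniform form of the requirement in [7] that $\mu_1^2/\mu_2$ be small. It holds if $p/n\to0$, and also if the nonzero eigenvalues decay like $i^{-m}$ with $m>1$. We shall show that
$$\frac{ET(\hat\lambda_d)}{\min_\lambda ET(\lambda)}\to1\ \text{ for every regular sequence}\quad\Longleftrightarrow\quad \frac d{\log n}\to\infty\ \text{ and }\ \frac dn\to0 .\tag{1.5}$$

The two ends of the family have been compared many times. Wahba [17] showed that likelihood can undersmooth a fixed signal, and Stein [16] that it is more efficient than GCV under the prior. Li [10] proved that GCV is asymptotically optimal *in probability*, under conditions of the type (1.4). However, GCV occasionally interpolates the data (Wahba and Wang [18]), and such rare events matter for the expected error in (1.5).

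Oracle inequalities are available when $\sigma^2$ is known (Kneip [8]), and for procedures that first estimate $\sigma^2$ or bound the dimension of the fit [1, 2]. One can also discourage interpolation by multiplying $V$ by a correction factor (Lukas [11]). This gives up a property that $V$ and $M$ share: under the prior, their expectations are minimized exactly at the Bayes value of $\lambda$. Every $V_d$ keeps that property. In the range (1.5) it also has an oracle inequality in expectation whose leading constant tends to one on regular sequences, with no restriction on the search for $\lambda$.

We have not found (1.3) in the literature. Kou and Efron [9] join $C_p$ to likelihood through a family of power criteria. Petit et al. [13], following Fasshauer, join $V$ to $M$ through power means of eigenvalues. Neither family is derived by omitting sets of observations. Fong and Holmes [5] write the log marginal likelihood as a sum over all $d$ of leave-$d$-out scores, and Ginsbourger and Schärer [6] relate multiple-fold residuals to the likelihood. Determinant weights are familiar from Wu's jackknife [19] and from volume sampling [4]. The condition $d/n\to0$ has a counterpart for ordinary cross-validation in variable selection (Shao [15]).

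Section 2 derives $V_d$ and shows in what sense it is the only choice. Section 3 extends the two theorems of [7] and proves the oracle inequality. Section 4 proves (1.5), and Section 5 comments on other families of estimates. The constants $c$ and $C$, and those implied by $O(\cdot)$, are positive and absolute unless we say otherwise.

## 2. $V_d$ as an Invariant Version of Leave-$d$-Out Cross-Validation

Let $0<\lambda<\infty$, and let $S$ be a set of $d$ observations. Fit the ridge estimate to the other observations, keeping the penalty $n\lambda$, and let $r_S$ be the vector of errors in predicting $y_S$. If $d=n$ the prediction is zero. Since $H=n\lambda(XX^T+n\lambda I)^{-1}$, partitioned inversion gives the known formula (see [6])
$$r_S=H_{SS}^{-1}(Hy)_S .\tag{2.1}$$
Summing over all sets of size $d$, define
$$N_d=\frac1{d\binom nd}\sum_S\det(H_{SS})\,r_S^TH_{SS}r_S,\qquad D_d=\frac1{\binom nd}\sum_S\det H_{SS},\qquad V_d=\frac{N_d}{D_d^{1+1/d}} .\tag{2.2}$$
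For $d=1$ this is Craven and Wahba's expression of GCV as a weighted PRESS [3].

**Theorem 1.**

(a) *$N_d$ and $D_d$ are rotation invariant, and (2.2) agrees with (1.3).*

(b) *Let $d<n$. Let $W$ be a continuous map from the symmetric $d\times d$ matrices with spectrum in $(0,1)$ to symmetric $d\times d$ matrices, with $W(OBO^T)=OW(B)O^T$ for orthogonal $O$. Suppose that $\sum_Sr_S^TW(H_{SS})r_S$ is rotation invariant for all $y$ and all symmetric $H$ with spectrum in $(0,1)$. Then this sum is a linear combination of $N_1,\dots,N_d$ with constant coefficients.*

**Proof.** (a) The sum of the principal minors of order $d$ of a symmetric matrix is $e_d$ of its eigenvalues. This settles $D_d$. Apply the same fact to $H+\tau uu^T$, where $u=Hy$, and differentiate at $\tau=0$. It follows that
$$\sum_S\det(H_{SS})\,u_S^TH_{SS}^{-1}u_S=d\tbinom ndN_d$$
is invariant. Evaluating it in coordinates where $H$ is diagonal gives (1.3).

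(b) Put $F(B)=B^{-1}W(B)B^{-1}$. The sum equals $u^T\Phi(H)u$, where $\Phi(H)$ is the sum of the matrices $F(H_{SS})$, each padded with zeros. Invariance means that $\Phi(QHQ^T)=Q\Phi(H)Q^T$. Equivariance under sign changes and permutations shows that $F(\operatorname{diag}x)$ is diagonal, with entries $\varphi(x_i;x_{-i})$. Here $\varphi$ is continuous, and symmetric in its last $d-1$ arguments.

Take $H=B\oplus\operatorname{diag}(x_3,\dots,x_n)$, with $B$ of order two, and rotate the first two coordinates. The terms in which $S$ contains both or neither of $1,2$ transform correctly on their own. Hence so does the sum $\Psi$ of the remaining terms, which is diagonal for every $B$.

The leading $2\times2$ block of $\Psi$ is $\operatorname{diag}(f(B_{11}),f(B_{22}))$, where
$$f(x)=\sum_{S'\subset\{3,\dots,n\},\ |S'|=d-1}\varphi(x;x_{S'}).$$
This block stays diagonal under all rotations, so $f$ is constant. If $d\ge2$, then $\Psi_{33}=g(B_{11})+g(B_{22})$, where
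$$g(x)=\sum_{S'\subset\{4,\dots,n\},\ |S'|=d-2}\varphi(x_3;x,x_{S'}).$$
Rotating $B=\operatorname{diag}(x,x')$ through $45^\circ$ gives $g(x)+g(x')=2g((x+x')/2)$.

Now, if a symmetric function $\psi$ of $k$ variables satisfies $\sum_{|S'|=k}\psi(x_{S'})=0$ identically in $l\ge k$ variables, then $\psi=0$. To see this, fix a value $x_0$ and use induction on the number of arguments that differ from $x_0$.

Since $n>d$, we may apply this to the first differences of $\varphi$ in its first argument and to the midpoint differences in its second. Thus $\varphi$ does not depend on its first argument and, by continuity and symmetry, is affine in each of the others. Hence $\varphi(x_i;x_{-i})=\sum_{k=1}^dc_ke_{k-1}(x_{-i})$. For diagonal $H$ this gives
$$\Phi_{ii}=\sum_{k=1}^dc_k\tbinom{n-k}{d-k}e_{k-1}(s_{-i}),$$
and invariance completes the proof. ∎

*Remark.* Among sums of this form, then, $N_d$ is the one new invariant that appears at order $d$. Theorem 2 will show that its denominator is also determined.

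To compute $V_d$, start with $b_0=1$ and all other $b_k,c_k$ zero. For $i=1,\dots,n$ and $k=d,\dots,1$, set
$$c_k\leftarrow c_k+s_ic_{k-1}+s_i^2z_i^2b_{k-1},\qquad b_k\leftarrow b_k+s_ib_{k-1}.$$
At the end $b_d=e_d(s)$, and $c_d$ is the sum in the numerator of (1.3). No subtractions occur.

We shall use one more form of $V_d$. Draw a $d$-subset $S$ of $\{1,\dots,n\}$ with probability proportional to $\prod_{i\in S}s_i$. This is rejective sampling, studied by Hájek [12]. Let $\pi_i=s_ie_{d-1}(s_{-i})/e_d(s)$ be the probability that $i\in S$, and let $G=D_d^{1/d}$. Then
$$V_d=\frac1G\sum_i\frac{\pi_i}d\,s_iz_i^2=\frac1n\sum_iw_iz_i^2,\qquad w_i=s_i^2h_i,\qquad h_i=\frac{n\pi_i}{d\,s_iG}.\tag{2.3}$$

## 3. Properties of the Leave-$d$-Out Estimate of $\lambda$

In the next theorem only, $\beta\sim\mathcal N(0,\tau^2I)$ independently of $\varepsilon$, and $E$ averages over both. The Bayes value of the ridge parameter is $\lambda_0=\sigma^2/n\tau^2$.

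**Theorem 2.** *For every $d$, $EV_d(\lambda)$ is minimized over $(0,\infty)$ at $\lambda_0$. The minimizer is unique unless $XX^T$ is a multiple of $I$. Conversely, let $\Gamma(\lambda)$ be a fixed positive differentiable function such that $EN_d/\Gamma$ is stationary at $\lambda_0$ for every value of $\lambda_0$. Then $\Gamma$ is proportional to $D_d^{1+1/d}$.*

**Proof.** Let $H^0=H(\lambda_0)$, so that $y$ has covariance $\sigma^2(H^0)^{-1}$. The best linear predictor of $y_S$ from the other observations has error covariance $\sigma^2(H^0_{SS})^{-1}$. By this and the arithmetic-geometric mean inequality,
$$\frac1dE\,r_S^TH_{SS}r_S\ \ge\ \frac{\sigma^2}d\operatorname{Tr}\big[H_{SS}(H^0_{SS})^{-1}\big]\ \ge\ \sigma^2\Big(\frac{\det H^0_{SS}}{\det H_{SS}}\Big)^{-1/d}.$$
Average with weights proportional to $\det H_{SS}$, and apply Jensen's inequality to $x^{-1/d}$. The result is
$$EV_d(\lambda)\ge\sigma^2D_d(\lambda_0)^{-1/d}=EV_d(\lambda_0).$$
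Equality in the last two steps forces $H_{SS}=\kappa H^0_{SS}$, with the same $\kappa$ for all $S$. Equality in the first step then gives $H=\kappa H^0$, by (2.1). This means that $\lambda=\lambda_0$ or that all the $\ell_i$ are equal.

For the converse, $EN_d$ is proportional to $\sum_S\big(\prod_{i\in S}s_i\big)\sum_{i\in S}s_i/s_i(\lambda_0)$. Its logarithmic derivative at $\lambda_0$ is $(1+1/d)D_d'/D_d$, and this must equal $\Gamma'/\Gamma$. ∎

From now on $\beta$ is fixed. We need some facts about the sampling scheme. Let $\pi_{ij}$ be the probability that two distinct indices $i,j$ are both drawn, and let $\pi_i^{(k)}$ be the inclusion probability for samples of size $k$. For any $s\in(0,1]^n$, the definitions give
$$\frac{k\,e_k(s)}{e_{k-1}(s)}=\sum_is_i\big(1-\pi_i^{(k-1)}\big),\qquad \frac{s_j}{\pi_j^{(k)}}=s_j+\frac{e_k(s_{-j})}{e_{k-1}(s_{-j})} .\tag{3.1}$$
Newton's inequality $e_k^2\ge e_{k-1}e_{k+1}$ and the second identity show that $\pi_j^{(k)}$ is nondecreasing in $k$.

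**Lemma 1.** *If $s_i\ge s_j$, then $\pi_i\ge\pi_j$. Always $\pi_{ij}\le\pi_i\pi_j$. If $\sum_ls_l\ge2d$, then $\pi_i\pi_j-\pi_{ij}\le2\pi_i\pi_j/d$.*

**Proof.** Let $f_k$ be $e_k$ of the entries other than $s_i$ and $s_j$, with $f_{-1}=0$. Expansion gives
$$e_d\,\pi_i=s_if_{d-1}+s_is_jf_{d-2},\qquad e_d^2\,(\pi_i\pi_j-\pi_{ij})=s_is_j\,(f_{d-1}^2-f_{d-2}f_d).$$
This proves the first two statements, which are classical.

The third is trivial for $d\le2$. For $d\ge3$ put $q_k=kf_k/f_{k-1}$. By (3.1), $q_{d-1}\ge\sum_ls_l-2-(d-2)\ge d$. Also $0\le q_{d-1}-q_d\le1$, because adding one to the sample size raises every inclusion probability and raises their sum by one. Hence
$$\frac{f_{d-2}f_d}{f_{d-1}^2}=\Big(1-\frac1d\Big)\frac{q_d}{q_{d-1}}\ge1-\frac2d .$$
Finally, $s_is_jf_{d-1}^2\le e_d^2\pi_i\pi_j$. ∎

Note that $\mu_1^2\le\mu_2\le\mu_1$, and so $\mu_1\le\mu_1^2/\mu_2$. Define
$$J(\lambda)=\sum_i\frac{\pi_i}d\log s_i-\log G .$$
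This is $1/d$ times the Kullback–Leibler divergence of the sampling scheme from uniform sampling.

**Lemma 2.** *Let $\alpha=d/n\le1/4$. On the interval of $\lambda>0$ where $\mu_1\le1/4$:*

(a) $h_i=1+O(\mu_1+\alpha a_i)$ *and* $h_i\ge1/(1+\alpha)$;

(b) $n^{-1}\sum_iw_i=1+\mu_2+O(\mu_1^2+\alpha\mu_2)$;

(c) $J\ge\mu_2/2-C(\mu_1^2+\alpha\mu_2)$;

(d) $|h_i(\lambda)-h_i(\lambda')|\le C\big(|s_i(\lambda)-s_i(\lambda')|+|\mu_1(\lambda)-\mu_1(\lambda')|\big)$.

**Proof.** Let $1\le k\le d$, and let $\tilde\pi_l$ be the inclusion probabilities for a sample of size $k-1$ drawn from $s_{-j}$. The two identities (3.1) combine to give
$$\frac{ks_j}{\pi_j^{(k)}}=\sum_is_i+\sum_{l\ne j}\tilde\pi_l\,(a_l-a_j).\tag{3.2}$$
The last sum is at most $k-1$ in absolute value. So the right side lies in $[n/2,\,n+d]$, and $\pi_j^{(k)}\le2\alpha s_j$. The same argument for $s_{-j}$ gives $\tilde\pi_l\le2\alpha$. The last sum in (3.2) is therefore $O(d\mu_1+da_j)$, and
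$$\frac{n\pi_j^{(k)}}{ks_j}=1+O(\mu_1+\alpha a_j),\qquad \frac1k\sum_j\pi_j^{(k)}a_j=\mu_1-\mu_2+O(\mu_1^2+\alpha\mu_2).\tag{3.3}$$
With $D_0=1$, (3.1) and (3.3) give
$$\frac{D_k}{D_{k-1}}=1-\frac{n\mu_1-\sum_j\pi_j^{(k-1)}a_j}{n-k+1}=1-\mu_1+O(\alpha\mu_2),$$
and each of these ratios lies in $[1/2,1]$. Their geometric mean is $G$, so
$$\tfrac12\le G\le1,\qquad G=1-\mu_1+O(\alpha\mu_2).\tag{3.4}$$

Part (a) follows from (3.2)–(3.4). Part (b) follows from $n^{-1}\sum w_i=(1-d^{-1}\sum\pi_ia_i)/G$. For (c), use (3.3) and (3.4) with the inequalities
$$|s_i\log s_i|\le a_i,\qquad s_i\log s_i\ge-a_i+a_i^2/2,\qquad -\log G\ge1-G .$$

For (d), note that $h_i$ is a constant multiple of $e_{d-1}(s_{-i})/e_d(s)^{1+1/d}$. Hence $|\partial\log h_i/\partial s_i|\le2\pi_i/s_i\le1$. For $j\ne i$, Lemma 1 gives
$$\Big|\frac{\partial\log h_i}{\partial s_j}\Big|=\frac1{s_j}\Big|\frac{\pi_{ij}}{\pi_i}-\Big(1+\frac1d\Big)\pi_j\Big|\le\frac{3\pi_j}{d\,s_j}\le\frac6n .$$
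All the $s_j$ are nondecreasing in $\lambda$, so integration gives (d). ∎

Since $EV_d=n^{-1}\sum w_i(\theta_i^2+\sigma^2)$ and $ET=n^{-1}\sum s_i^2\theta_i^2+\sigma^2\mu_2$, parts (a) and (b) give the following extension of the GCV theorem of [7].

**Theorem 3.** *If $d\le n/4$, $0<\lambda<\infty$ and $\mu_1\le1/4$, then*
$$|EV_d(\lambda)-\sigma^2-ET(\lambda)|\le C\Big(\frac{\mu_1^2}{\mu_2}+\frac dn\Big)ET(\lambda).$$

Theorem 3 says nothing about values of $\lambda$ that nearly interpolate the data. It is there that a larger $d$ helps, because no coordinate can receive more than $1/d$ of the weights $\pi_i/d$ in (2.3).

**Theorem 4.** *Let $X$, $\beta$ and $d$ be arbitrary. The function $J$ is nonincreasing. For $0<\eta\le1$, with probability at least $1-C\eta^{-2}e^{-c\eta^3d}$,*
$$V_d(\lambda)\ge\sigma^2e^{J(\lambda)-\eta}\qquad\text{for all }\lambda>0 .$$

**Proof.** The derivative of $\log s_i$ with respect to $\log\lambda$ is $a_i$. Since the sample $S$ has fixed size,
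$$\lambda J'(\lambda)=\frac1d\operatorname{Cov}\Big(\sum_{i\in S}\log s_i,\ \sum_{i\in S}a_i\Big)=\frac1d\sum_{i<j}(\pi_i\pi_j-\pi_{ij})(\log s_i-\log s_j)(a_i-a_j).$$
By Lemma 1 every term is at most zero.

Take $\sigma=1$, and for this proof reverse the numbering so that $s_1\ge\dots\ge s_n$. By Lemma 1, $w_1\ge\dots\ge w_n$ for every $\lambda$. Let $m=\lfloor\eta d/20\rfloor$. Put $u_i=\min(z_i^2,1)$ for $i\le m$, and $u_i=1$ for $i>m$. Suppose that
$$\sum_{i\le k}z_i^2\ge e^{-\eta/2}k\ \text{ for all }k>m,\qquad\text{and}\qquad\prod_iu_i\ge e^{-\eta d/2}.\tag{3.5}$$
Then each partial sum of the $z_i^2$ is at least the corresponding partial sum of the $e^{-\eta/2}u_i$. Summation by parts, the arithmetic-geometric mean inequality and $\pi_i\le1$ give
$$V_d\ge\frac{e^{-\eta/2}}G\sum_i\frac{\pi_i}ds_iu_i\ge e^{J-\eta/2}\prod_iu_i^{\pi_i/d}\ge e^{J-\eta}.$$

The $z_i^2$ are independent and stochastically at least as large as $\chi^2_1$. For $0<x<1$ we have $P(\chi_k^2\le xk)\le(xe^{1-x})^{k/2}$. So the first condition in (3.5) fails with probability at most $\sum_{k>m}e^{-c\eta^2k}\le C\eta^{-2}e^{-c\eta^3d}$. Also $Eu_i^{-1/4}\le3$. By Markov's inequality, the second condition fails with probability at most $3^me^{-\eta d/8}\le e^{-c\eta d}$. ∎

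We can now bound the risk of $\hat\lambda_d$. The first two steps of the proof follow the usual treatment of ordered smoothers [8].

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $0<t\le1$, and suppose that $\gamma=\omega(t)+d/n\le c_0$ and $R^*\le c_0tn$. Then*
$$\frac n{\sigma^2}ET(\hat\lambda_d)\le(1+C\gamma)R^*+C\sqrt{R^*}+C+\frac{Cn}t\,e^{-ct^3d}.\tag{3.6}$$

**Proof.** Take $\sigma=1$ and write $z=\theta+\xi$. Put
$$b(\lambda)=\sum s_i^2\theta_i^2,\qquad v(\lambda)=\sum a_i^2,\qquad R(\lambda)=b+v=nET(\lambda).$$
Let $\Lambda=\{\lambda:\mu_2\le t\}=[\lambda_1,\infty]$. On $\Lambda$ we have $\mu_1\le\omega(t)\le1/4$, so Lemma 2 and Theorem 3 apply, by continuity at $0$ and $\infty$. A minimizer $\lambda^*$ of $R$ lies in $\Lambda$, because $v(\lambda^*)\le R^*\le tn$. On $\Lambda$,
$$nV_d-\|\xi\|^2=(1+O(\gamma))R+Z_1,\qquad nT=R+Z_2,\tag{3.7}$$
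where
$$Z_1=2\sum w_i\theta_i\xi_i+\sum(w_i-1)(\xi_i^2-1),\qquad Z_2=-2\sum s_ia_i\theta_i\xi_i+\sum a_i^2(\xi_i^2-1).$$

*Step 1: the fluctuations.* We claim that for $0<\eta\le1$,
$$\Omega=\max_{j=1,2}\ \sup_\Lambda\,(|Z_j|-\eta R)_+\qquad\text{satisfies}\qquad E\Omega\le C/\eta .\tag{3.8}$$
Each $Z_j$ has the form $\sum f_i\xi_i+\sum g_i(\xi_i^2-1)$, and such a sum has fourth moment at most $C(\|f\|^2+\|g\|^2)^2$. Let $I_L$ be the subinterval of $\Lambda$ on which $b\le L$ and $v\le L$. There $\|f\|^2+\|g\|^2\le CL$, by Lemma 2(a) and $n\mu_1^2\le v$.

Let $\lambda<\lambda'$ lie in $I_L$, and mark values at $\lambda'$ by a prime. Lemma 2(d) gives
$$|w_i-w_i'|\le C(s_i'-s_i)+Cs_i(\mu_1-\mu_1').$$
By monotonicity,
$$\sum(s_i'-s_i)^2\theta_i^2\le b'-b,\qquad n(\mu_1-\mu_1')^2\le\sum(s_i'-s_i)^2\le v-v'.$$
Hence $E|Z_j-Z_j'|^4\le C(F'-F)^2$, where $F=b-v-L\mu_1$. The function $F$ is continuous and increasing, and it varies by at most $3L$ on $I_L$.

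Parametrize $I_L$ by $F$ and subdivide dyadically, as in Kolmogorov's continuity criterion [14]. The largest of the $2^k$ increments at level $k$ has $L^4$ norm at most $C2^{k/4}(2^{-k}L)^{1/2}$. Summing over $k$ shows that $Z^*_L=\max_j\sup_{I_L}|Z_j|$ satisfies $E(Z_L^*)^4\le CL^2$. (Put $Z_L^*=0$ if $I_L$ is empty.)

With $L_k=2^k\eta^{-2}$ we have
$$\Omega\le Z^*_{L_0}+\sum_{k\ge1}\big(Z^*_{L_k}-\eta L_k/2\big)_+ .$$
Since $E(Z-x)_+\le EZ^4/x^3$ for $x>0$, (3.8) follows.

*Step 2: the case $\hat\lambda_d\in\Lambda$.* Take $\eta=1/(4+\sqrt{R^*})$. From $V_d(\hat\lambda_d)\le V_d(\lambda^*)$ and (3.7),
$$(1-C\gamma-\eta)R(\hat\lambda_d)\le(1+C\gamma+\eta)R^*+2\Omega .$$
For small $c_0$ this gives $nT(\hat\lambda_d)\le(1+C\gamma+C\eta)R^*+C\Omega$. By (3.8), this case contributes at most the first three terms of (3.6).

*Step 3: the case $\hat\lambda_d<\lambda_1$.* This can occur only if $\lambda_1>0$, and then $\mu_2(\lambda_1)=t$. For small $c_0$, Lemma 2(c) gives $J(\lambda_1)\ge t/4$. Apply Theorem 4 with $\eta=t/8$. Outside an event of probability $Ct^{-2}e^{-ct^3d}$, we have $V_d\ge1+t/8$ throughout $[0,\lambda_1]$.

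On the other hand, $EV_d(\lambda^*)\le1+2R^*/n\le1+t/16$. The weights $w_i(\lambda^*)$ are bounded, so $V_d(\lambda^*)^{1/2}$ is a $Cn^{-1/2}$-Lipschitz function of $\xi$. Gaussian concentration gives $P(V_d(\lambda^*)\ge1+t/8)\le e^{-ct^2n}$. Thus
$$P(\hat\lambda_d<\lambda_1)\le Ct^{-2}e^{-ct^3d}.$$
For $\lambda<\lambda_1$ we have $nT(\lambda)\le2b(\lambda^*)+2\|\xi\|^2\le2n+2\|\xi\|^2$. The Cauchy–Schwarz inequality now gives the last term of (3.6). ∎

## 4. How Many Observations to Leave Out

We first check the two classes of designs mentioned after (1.4). If $p/n\to0$, the Cauchy–Schwarz inequality gives $\omega(t)\le p/n\to0$.

Suppose instead that $\ell_i\asymp\kappa_ni^{-m}$ for $i\le\operatorname{rank}X$, where $m>1$ and the implied constants do not depend on $n$. Then $a_i\asymp\min(1,(k/i)^m)$ for these $i$, with $k=(\kappa_n/n\lambda)^{1/m}$. For $k\ge1$ we have $\sum a_i\asymp\sum a_i^2$, and for $k<1$ we have $(\sum a_i)^2\asymp\sum a_i^2$. So $\omega(t)$ is at most a constant multiple of $t+1/n$.

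**Theorem 6.** *Let $1\le d=d_n\le n$. The inefficiency $I_n=ET(\hat\lambda_d)/\min_\lambda ET(\lambda)$ tends to $1$ for every regular sequence of problems if and only if $d/\log n\to\infty$ and $d/n\to0$.*

**Proof.** Suppose both conditions hold. Choose $t_n\to0$ so slowly that $R^*/(nt_n)\to0$ and $t_n^3d/\log n\to\infty$. Theorem 5 gives $\limsup I_n\le1$. The bound (3.8) for $Z_2$ did not use Lemma 2, so it holds on all of $[0,\infty]$. It gives $nET(\hat\lambda_d)/\sigma^2\ge(1-\eta)R^*-C/\eta$, and hence $I_n\to1$.

If either condition fails, then along a subsequence either $d\le K\log n$ for some $K\ge1$, or $d/n\to\alpha\in(0,1]$. The two examples below cover these cases. In both, $\sigma=1$ and limits are taken along the subsequence.

**Example 1.** $d\le K\log n$.

We take $p=n-1$ and show that $I_n\to\infty$. Let $\delta=1/(20K)$, and choose $\kappa>0$ with $\int_0^\infty\log(1+\kappa/x^2)\,dx=\delta/2$. Put
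$$\ell_i=1+\kappa(n/i)^2\quad(i<n),\qquad\ell_n=0 .$$
Let $\theta_i^2=\delta$ for $i\le k=\lceil\log n\rceil$, and $\theta_i=0$ otherwise. Then $k\delta/(1+\delta)\le R^*\le k\delta$, and $\ell_i\asymp n^2i^{-2}$ for $i<n$. So the sequence is regular.

Fix $t>0$ with $1-2\sqrt t>e^{-\delta}$, and define $\lambda_1$ by $\mu_2(\lambda_1)=t$. For $\lambda\ge\lambda_1$ we have $\mu_1\le\sqrt t<1/4$. By Lemma 2(a) and monotonicity,
$$\inf_{\lambda\ge\lambda_1}V_d\ge\frac1{n+d}\sum_{i<n}s_i(\lambda_1)^2z_i^2,\qquad\inf_{\lambda\le\lambda_1}T\ge\frac1n\sum_{k<i<n}a_i(\lambda_1)^2z_i^2 .$$
By Chebyshev's inequality, with probability tending to one the right sides exceed $e^{-\delta}$ and $t/2$ respectively. Call this event $B_1$.

Now consider $\lambda'$ with $n\lambda'=\rho=n^{-3/2}$. Here $s_n=1$, and $s_i\le\rho$ for $i<n$. By the choice of $\kappa$, the geometric mean of $s_1,\dots,s_{n-1}$ is at least $\rho e^{-\delta}$ for large $n$. Keep only the terms of $e_d(s)$ that contain $s_n$, and apply the arithmetic-geometric mean inequality. This gives $D_d\ge(d/n)(\rho e^{-\delta})^{d-1}$, so
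$$G\ge\rho e^{-\delta}(n\rho)^{-1/d}\ge\rho e^{9\delta}.$$
If $z_n^2\le\rho$, then (2.3) gives $V_d(\lambda')\le e^{-9\delta}Y$, where
$$Y=\frac1d\Big(\pi_n+\sum_{i<n}\pi_iz_i^2\Big).$$
Since $EY\le1+\delta\le e^\delta$, the event $B_2=\{Y\le e^{7\delta}\}$ has probability at least $1-e^{-6\delta}$.

On $B_1\cap B_2\cap\{z_n^2\le\rho\}$ we have $V_d(\lambda')<\inf_{\lambda\ge\lambda_1}V_d$. There $\hat\lambda_d<\lambda_1$, and so $T(\hat\lambda_d)\ge t/2$. The events $B_1$ and $B_2$ do not involve $z_n$, and $P(z_n^2\le\rho)\ge cn^{-3/4}$. Therefore, for some $c_K>0$,
$$I_n\ge c_K\,n^{1/4}/\log n\to\infty .$$

**Example 2.** $d/n\to\alpha\in(0,1]$.

We show that $\liminf I_n>1$. Let $k=\lceil\sqrt{\log n}\,\rceil$ and $p=2k$. Take one block of $k$ coordinates with $\ell_i=2$, $\theta_i=1$, and a second with $\ell_i=1$, $\theta_i=0$. Write $\rho=n\lambda$, and let the index $j=1,2$ denote the common values in the two blocks. Then
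$$nET=k\,q(\rho),\qquad q(\rho)=\sum_{j=1}^2\big[\theta_j^2s_j^2+(1-s_j)^2\big]\ge\tfrac12 .$$
The sequence is regular, and $nT/k\to q$ in probability, uniformly on $[0,\infty]$.

For a uniformly random $d$-subset, the membership indicators of $1,\dots,p$ are within $p^2/n$ in total variation of independent Bernoulli$(d/n)$ variables. This follows by comparing sampling with and without replacement. On a compact set of $\rho$ in $(0,\infty)$ we have $\prod_{i\le p}s_i=n^{-o(1)}$, so this error is negligible in both $D_d$ and $\pi_i$. With $\Delta_i=1-\alpha+\alpha s_i$ we obtain, uniformly on such sets,
$$\log D_d=\sum_{i\le p}\log\Delta_i+o(k),\qquad\pi_i=\frac{\alpha s_i}{\Delta_i}+o(1)\quad(i\le p).$$

Let $\hat\sigma^2$ be the mean of the $z_i^2$ with $i>p$. These coordinates have equal inclusion probabilities, so (2.3) reads
$$nV_d=\frac1G\Big[n\hat\sigma^2+\frac nd\sum_{i\le p}\pi_i\big(s_iz_i^2-\hat\sigma^2\big)\Big].$$
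Since $1/G=1-d^{-1}\log D_d+o(k/n)$, the function $n(V_d-\hat\sigma^2)/k$ converges in probability, uniformly on compact subsets of $(0,\infty)$, to
$$q_\alpha(\rho)=\sum_{j=1}^2\Big[\frac{(1+\theta_j^2)s_j^2-s_j}{\Delta_j}-\frac{\log\Delta_j}\alpha\Big].$$
Put $x_j=\big((1+\theta_j^2)s_j-1\big)s_j(1-s_j)$. Differentiation gives
$$\rho\,q'(\rho)=2(x_1+x_2),\qquad\rho\,q_\alpha'(\rho)=\sum_{j=1}^2x_j\Big(\frac1{\Delta_j}+\frac{1-\alpha}{\Delta_j^2}\Big).$$

The function $q$ decreases near $0$ and increases near $\infty$, so its minimizers form a compact subset of $(0,\infty)$. At each of them $x_1=-x_2>0$ and $\Delta_1<\Delta_2$, whence $q_\alpha'>0$. So there are an open neighborhood $\mathcal U$ of this set, with compact closure in $(0,\infty)$, and a point $\rho'\in(0,\infty)$ such that $q_\alpha(\rho')<\inf_{\mathcal U}q_\alpha$. It follows that $P(n\hat\lambda_d\in\mathcal U)\to0$, and
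$$\liminf I_n\ge\frac{\inf_{\rho\notin\mathcal U}q(\rho)}{\min q}>1 .$$
This completes the proof of Theorem 6. ∎

*Remark.* The two failures differ in kind. In Example 2 the criterion aims at the wrong value of $\lambda$. In Example 1 the loss comes from a rare event, on which one unusually small coordinate of the data persuades the criterion that there is no noise. So Example 1 does not conflict with optimality in probability [10], and it does not say that GCV fails on every design. Theorem 6 concerns orders of growth, and does not identify the best $d$ for a given $n$.

## 5. Subset Selection and Other Families

Formulas (2.1) and (2.2) define $V_d$ for any positive definite $H$, and the inequality in the proof of Theorem 2 does not require $H$ and $H^0$ to commute. If $y$ has mean zero and covariance $\sigma^2(H^0)^{-1}$, then $EV_d$ is minimized exactly at the positive multiples of $H^0$. The criterion can therefore be used to compare different kernels or several penalties.

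Formula (1.3) also applies to subset selection and singular value truncation. If $A$ is an orthogonal projection of rank $k\le n-d$, it becomes
$$V_d=\frac{\|(I-A)y\|^2}{n-k}\prod_{j=0}^{k-1}\Big(1-\frac d{n-j}\Big)^{-1/d}.$$
For fixed $k$ and $d/n\to\alpha<1$,
$$n\log V_d=n\log\frac{\|(I-A)y\|^2}n+k\Big(1+\frac1\alpha\log\frac1{1-\alpha}\Big)+o(1).$$
The penalty per parameter takes Akaike's value $2$ in the limit $\alpha=0$, and it increases without bound as $\alpha\to1$. We have proved the risk statements of Theorems 5 and 6 only for the ridge family.
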